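\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{times,amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}

\begin{document}

\title{Learning in Hierarchical Social Networks:\\ A Proof by Counting Subtrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit binary hypothesis testing in an $M$-ary relay tree, where the leaves observe the data and every other agent reports the majority opinion of its children. Zhang, Chong, Pezeshki, Moran, and Howard bounded the Type I, Type II, and total error probabilities at the root from both sides by analyzing polynomial recursions. We prove their bounds without any recursion. The root errs exactly when all the leaves of some ``witness'' subtree err. One witness gives the lower bound, and the number of witnesses gives the upper bound. Even $M$ reduces to odd $M$ by deleting a random child. The argument also improves a constant that was exponential in $M$ to $\min\{M,4\}$. The bounds for the Bayesian likelihood-ratio test, alternating tie-breaking, and non-binary messages each follow in a few lines.
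\end{abstract}

\section{Introduction}
Suppose that the members of a hierarchy must choose between two hypotheses. The hierarchy is an $M$-ary tree of height $k$. Each of its $N=M^k$ leaves forms an independent opinion, and each supervisor passes on the majority opinion of its $M$ subordinates. How likely is the root to be wrong, and how quickly does this probability fall as $N$ grows?

The main theorem of Zhang \emph{et al.} \cite{ZCPMH} answers both questions. Let $\lambda=\lfloor (M+1)/2\rfloor$, and let $\alpha_0$ and $\alpha_k$ be the Type I error probabilities at a leaf and at the root. Then
\begin{equation}
\lambda^k\left(\log_2\alpha_0^{-1}-\log_2\binom{M}{\lambda}\right)\le \log_2\alpha_k^{-1}\le \lambda^k\log_2\alpha_0^{-1}.
\label{eq:main}
\end{equation}
This is their Theorem 1 for odd $M$ and their Theorem 2 for even $M$. Their Theorem 3 is the counterpart for the total error probability $P_N$, and it leads to the rate $\log_2P_N^{-1}=\Theta(N^{\log_M\lambda})$. Our purpose is to give a simpler proof of these results.

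\subsection{Related Work}
\subsubsection{Level-by-Level Arguments}
Kanoria and Montanari \cite{KM} state without proof that majority voting achieves $\log_2P_N^{-1}=\Omega(\lambda^k)$. They prove that $\log_2P_N^{-1}=O(((M+1)/2)^k)$ for all binary fusion rules, by an induction that singles out one pattern of erring children.

The proof of \eqref{eq:main} in \cite{ZCPMH} has four stages. It writes $\alpha_{j+1}$ as a polynomial in $\alpha_j$, shows by induction on $M$ that an auxiliary family of polynomials is monotone, bounds $\alpha_{j+1}/\alpha_j^{\lambda}$ from each side, and unrolls the recursion. Odd and even $M$ are treated separately. An earlier version \cite{ZCPMH0} avoids the monotonicity lemma, but has $2^{M-1}$ in place of $\binom{M}{\lambda}$. The lemma can also be replaced by a union bound at each level, as is standard for concatenated codes (see \cite{BR}, and compare \cite[Lemma 4.1]{KM}). That route still needs a separate one-step lower bound, a treatment of ties, and an iteration of both bounds.

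\subsubsection{Witness Subtrees}
The tools used here are known. The leaf sets of our witnesses are the minimal certificates of recursive majority, and they are the quorums of Kumar's hierarchical consensus scheme \cite{Kumar}. Bounding a failure probability from below by the failure of one quorum is familiar in that literature \cite{NW}. Union bounds over witness trees are a standard technique. In particular, Li and Sly \cite[Sec.~5.4.1]{LS} count the same subtrees in their work on Ising and Potts dynamics. It is also known that $2\lambda$ independent, identically distributed voters with a fair tie-breaking coin perform like $2\lambda-1$ voters; see, for example, \cite[Prop.~3.4]{CMQR}. We use a coupling form of this fact, which we regard as folklore.

\subsection{Contributions}
We show that these tools replace the whole recursive analysis behind \eqref{eq:main}.
\begin{itemize}
\item[1)] We write the error event at the root as a union of equally likely events. Both sides of \eqref{eq:main} are read off from this one identity, for every $M$. No error polynomial, tie term, or error probability at an intermediate level is computed.
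\item[2)] The same proof replaces $\binom{M}{\lambda}$ by $\min\{M,4\}$. For $M=11$, the left side of \eqref{eq:main} is positive only when $\alpha_0<1/462$, whereas ours is positive when $\alpha_0<1/4$. The proof also applies to dependent leaves, for which the recursion is unavailable.
\item[3)] We obtain the convergence rate for all $\alpha_0,\beta_0<1/2$. The proof in \cite{ZCPMH} assumes $\alpha_0<1/\binom{M}{\lambda}$.
\item[4)] We recover the bounds of \cite{ZCPMH} for the other fusion rules studied there.
\end{itemize}
The main theorem is proved in full in Section \ref{sec:bounds}. None of our proofs relies on a cited result.

\section{Problem Formulation}
Fix $M\ge2$ and hypotheses $H_0,H_1$ with prior probabilities $\pi_0,\pi_1>0$. The leaves are at level $0$, the root is at level $k$, and each nonleaf agent has $M$ children. Every agent produces a message in $\{0,1\}$. We call the agent \emph{wrong} if its message differs from the index of the true hypothesis.

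Given the hypothesis, the leaves are wrong independently, each with probability $\alpha_0$ under $H_0$ and $\beta_0$ under $H_1$. In statements involving logarithms, we take $\alpha_0,\beta_0\in(0,1)$. We write $\alpha_j$ and $\beta_j$ for the corresponding probabilities at level $j$, so that $P_N=\pi_0\alpha_k+\pi_1\beta_k$.

Under the \emph{majority dominance rule}, a nonleaf agent sends the more frequent of the messages it receives, and settles a tie with an independent fair coin. Throughout,
\[
\lambda=\left\lfloor\frac{M+1}{2}\right\rfloor,\qquad c=\min\{M,4\}.
\]
Thus $\lambda^k=N^{\log_M\lambda}$. Since $1\le\lambda\le M-1$, we have $c\le M\le\binom{M}{\lambda}$. Asymptotic notation refers to $k\to\infty$ with all other parameters fixed.

\section{Error Bounds and Convergence Rates: Majority Dominance}

\subsection{Error Probability Bounds}
\label{sec:bounds}
Consider an $n$-ary tree of height $k$ with thresholds $t_1,\ldots,t_k\in\{1,\ldots,n\}$. A \emph{witness} is a subtree formed by keeping the root and then, moving downward, keeping exactly $t_j$ children of each kept agent at level $j$. Every witness has $d=t_1\cdots t_k$ leaves. Let $W$ be the number of witnesses.

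\begin{Lem}
\label{lem}
Suppose that the leaves are wrong independently with probability $x$, and that an agent at level $j\ge1$ is wrong if and only if at least $t_j$ of its children are wrong. Then
\[
x^d\le\mathbb P(\text{the root is wrong})\le Wx^d.
\]
\end{Lem}
\begin{IEEEproof}
If the root is wrong, we can keep only wrong children at every step, and we obtain a witness whose leaves are all wrong. Conversely, if the leaves of a witness are all wrong, then so is every agent of that witness, including the root. The event that the root is wrong is therefore a union of $W\ge1$ events, each of probability $x^d$.
\end{IEEEproof}

\begin{Theorem}
\label{thm:main}
Under the majority dominance rule, for all $M\ge2$, $k\ge0$, and $\alpha_0\in[0,1]$,
\begin{equation}
\alpha_0^{\lambda^k}\le\alpha_k\le c^{\lambda^k-1}\alpha_0^{\lambda^k}.
\label{eq:ours}
\end{equation}
The same holds with $\beta$ in place of $\alpha$. In particular, \eqref{eq:main} holds.
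\end{Theorem}
\begin{IEEEproof}
If $M=2\lambda$, an agent can carry out the rule by deleting a uniformly random child and taking the majority of the rest. Indeed, a strict majority survives the deletion, and a tie goes each way with probability $1/2$. Make these deletions independently of each other and of the leaves, and condition on them. For either parity of $M$, we now have a $(2\lambda-1)$-ary tree to which Lemma \ref{lem} applies, with every $t_j=\lambda$ and $d=\lambda^k$.

A witness is specified by $1+\lambda+\cdots+\lambda^{k-1}$ choices, each among $B=\binom{2\lambda-1}{\lambda}=\binom{2\lambda-1}{\lambda-1}$ sets of children. Since $B\le M^{\lambda-1}$ and $2B\le2^{2\lambda-1}$, we have $B\le c^{\lambda-1}$. Hence
\[
W=B^{1+\lambda+\cdots+\lambda^{k-1}}\le c^{\lambda^k-1},
\]
which proves \eqref{eq:ours}. Taking logarithms and using $c\le\binom{M}{\lambda}$ gives \eqref{eq:main}.
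\end{IEEEproof}

We pass to the total error probability by convexity, as in \cite{ZCPMH}. The next statement is their Theorem 3 with $c$ in place of $\binom{M}{\lambda}$.

\begin{Theorem}
\label{thm:total}
Under the majority dominance rule,
\[
\lambda^k\left(\log_2\max\{\alpha_0,\beta_0\}^{-1}-\log_2c\right)\le\log_2P_N^{-1}\le\lambda^k\left(\pi_0\log_2\alpha_0^{-1}+\pi_1\log_2\beta_0^{-1}\right).
\]
\end{Theorem}
\begin{IEEEproof}
A weighted arithmetic mean lies between the weighted geometric mean and the maximum, so $\alpha_k^{\pi_0}\beta_k^{\pi_1}\le P_N\le\max\{\alpha_k,\beta_k\}$. Now apply \eqref{eq:ours}.
\end{IEEEproof}

\begin{Rem}
\label{rem:dep}
Independence of the leaves was used only to evaluate the probability of one witness. Let the leaves have any joint law under $H_0$ in which every set of $d=\lambda^k$ leaves is entirely wrong with probability between $a^d$ and $b^d$. The same proof shows that the Type I error probability at the root lies between $a^d$ and $c^{d-1}b^d$.
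\end{Rem}

\begin{Rem}
Let $M\ge4$ be even, and let the tie-breaking coins have bias $p\in(0,1)$. Toss all coins in advance, and take witnesses in the original tree with every $t_j=\lambda$. Each has $d=\lambda^k$ leaves and fewer than $d$ other agents. A wrong root still yields a witness whose leaves are all wrong. Conversely, the root is wrong if all the leaves and all the coins of one fixed witness favor the false hypothesis. Hence
\[
\left(\min\{p,1-p\}\,\alpha_0\right)^d\le\alpha_k\le\left(\binom{M}{\lambda}\alpha_0\right)^d.
\]
\end{Rem}

\subsection{Asymptotic Convergence Rates}
When $c\alpha_0<1$, Theorem \ref{thm:main} immediately gives $\log_2\alpha_k^{-1}=\Theta(\lambda^k)$. This already covers the range treated in \cite{ZCPMH}. For the full range, we add Condorcet's observation that a majority is more reliable than a single voter.

\begin{Cor}
Let $\alpha_0,\beta_0\in(0,1/2)$. Under the majority dominance rule, each of $\log_2\alpha_k^{-1}$, $\log_2\beta_k^{-1}$, and $\log_2P_N^{-1}$ is $\Theta(N^{\log_M\lambda})$.
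\end{Cor}
\begin{IEEEproof}
Since $P_N$ lies between $\alpha_k$ and $\beta_k$, it suffices by symmetry to treat $\alpha_k$. Theorem \ref{thm:main} gives $\log_2\alpha_k^{-1}=O(\lambda^k)$. It also settles the case $M=2$, where $\alpha_k=\alpha_0$. So let $\lambda\ge2$.

Let $f(x)$ be the probability of a wrong majority among $2\lambda-1$ voters who are wrong independently with probability $x$. For $0<x<1/2$, put $r=x/(1-x)<1$. A voting pattern with a wrong majority is at most $r$ times as likely as the opposite pattern, with strict inequality for the unanimous pattern. Summing over these patterns gives $f(x)<r(1-f(x))$, that is, $f(x)<x$. Thus the sequence $\alpha_{j+1}=f(\alpha_j)$ decreases to a fixed point of the continuous function $f$, which must be $0$.

Fix $m$ with $c\alpha_m<1$. The agents at level $m$ are wrong independently, so we may apply Theorem \ref{thm:main} with them as leaves. For $k\ge m$, it gives $\log_2\alpha_k^{-1}\ge\lambda^{k-m}\log_2(c\alpha_m)^{-1}$.
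\end{IEEEproof}

\begin{Rem}
For $M\ge3$, the value $1/2$ cannot be increased. The function $f$ is increasing and $f(1/2)=1/2$, so $\alpha_0\ge1/2$ implies $\alpha_k\ge1/2$ for every $k$.
\end{Rem}

\section{Error Bounds and Convergence Rates: Bayesian Likelihood-Ratio Test}
Now let each nonleaf agent use the Bayesian likelihood-ratio test, with a common convention for ties. This test selects the more probable hypothesis given the agent's $M$ inputs, so it minimizes the total error probability among all rules based on those inputs. Put $L_j=\pi_0\alpha_j+\pi_1\beta_j$ and $\pi_*=\min\{\pi_0,\pi_1\}$.

\begin{Theorem}
\label{thm:bayes}
Under the Bayesian likelihood-ratio test,
\[
\log_2L_k^{-1}\ge N^{\log_M\lambda}\left(\log_2L_0^{-1}-\log_2(c/\pi_*)\right).
\]
\end{Theorem}
\begin{IEEEproof}
Following \cite{ZCPMH}, compare the test with a majority vote on the same inputs. Theorem \ref{thm:main} for height one, together with $\alpha_j,\beta_j\le L_j/\pi_*$, gives
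\[
L_{j+1}\le c^{\lambda-1}\left(\pi_0\alpha_j^\lambda+\pi_1\beta_j^\lambda\right)\le(cL_j/\pi_*)^{\lambda-1}L_j.
\]
Thus $y_j=cL_j/\pi_*$ satisfies $y_{j+1}\le y_j^\lambda$, and so $L_k\le y_k\le y_0^{\lambda^k}$.
\end{IEEEproof}

Since $c/\pi_*\le2\binom{M}{\lambda}\max\{\pi_0,\pi_1\}/\pi_*^\lambda$, this implies \cite[Theorem 4]{ZCPMH}. It gives the rate $\Omega(N^{\log_M\lambda})$ whenever $L_0<\pi_*/c$. Some condition on the leaves is needed here: with unequal priors and sufficiently weak leaves, every test ignores its inputs.

\section{Alternating Tie-Breaking}
Let $M=2\lambda$. In the \emph{alternative majority dominance strategy} of \cite{ZCPMH}, ties go to $0$ and to $1$ at alternate levels. Under either hypothesis, this is the setting of Lemma \ref{lem} with $n=M$ and thresholds alternating between $\lambda$ and $\lambda+1$. The two hypotheses give opposite orders. For even $k$,
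\[
d=t_1\cdots t_k=\lambda^{k/2}(\lambda+1)^{k/2}=N^{\log_M\left(\sqrt{M(M+2)}/2\right)}.
\]
For odd $k$, this formula for $d$ holds up to a constant factor.

\begin{Theorem}
\label{thm:alt}
Let $t_1,\ldots,t_k$ be the thresholds under $H_0$. Put $c'=\binom{M}{\lambda}$, except that $c'=4$ when $M=2$ and $t_1=1$. Then
\[
\alpha_0^d\le\alpha_k\le(c'\alpha_0)^d.
\]
The same holds for $\beta_k$, using the thresholds under $H_1$.
\end{Theorem}
\begin{IEEEproof}
By Lemma \ref{lem}, it suffices to show that $W\le(c')^d$. A witness has $d$ leaves, so at most $d-1$ of its agents keep two or more children. If $M\ge4$, these are all of its nonleaf agents. Each has at most $\binom{M}{\lambda}$ choices, so $W\le\binom{M}{\lambda}^{d-1}$.

If $M=2$, then $W=2^s$, where $s$ is the number of agents in a witness that keep one child. When $t_1=2$, each such agent is the parent of an agent that keeps two, so $s\le d-1$. When $t_1=1$, each is either the root or a child of an agent that keeps two, so $s\le2d-1$.
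\end{IEEEproof}

Consequently $\log_2\alpha_k^{-1}=\Theta\big(N^{\log_M(\sqrt{M(M+2)}/2)}\big)$ whenever $c'\alpha_0<1$. If the corresponding condition holds for $\beta_0$ as well, then $\log_2P_N^{-1}$ has the same order.

\begin{Rem}
Theorem 5 of \cite{ZCPMH} is this bound for even $k$, with constant $\binom{M}{\lambda}$. The product expansion in its proof corresponds to $t_1=\lambda+1$, and for that order we obtain the same constant for every even $M$. Our exception for the opposite order is necessary. If $M=2$ and $t_1=1$, then $\alpha_4\sim64\alpha_0^4$ as $\alpha_0\to0$, which exceeds $(2\alpha_0)^4$.
\end{Rem}

\section{Non-binary Message Alphabets}
Suppose that messages may take $\mathcal D\ge2$ values. Let $k_0=\lfloor\log_M(\mathcal D-1)\rfloor+1$, and let the height be a multiple of $k_0$. In the scheme of \cite{ZCPMH}, agents at levels divisible by $k_0$ make binary decisions, while all other agents forward the sum of their inputs. A deciding agent thus learns how many of the $M'=M^{k_0}$ decisions made $k_0$ levels below it equal $1$.

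Each of the three rules above depends only on this count. Therefore all our results hold with $M'$ in place of $M$, under the corresponding conditions on the leaves. The exponent of $N$ is $\log_{M'}\lfloor(M'+1)/2\rfloor$ for majority dominance, and at least this for the Bayesian test. For alternating tie-breaking, it is $\log_{M'}(\sqrt{M'(M'+2)}/2)$. These are the exponents in \cite[Theorems 7--9]{ZCPMH}. The constant $c$ in Theorems \ref{thm:main}--\ref{thm:bayes} remains at most $4$ for every alphabet size.

\section{Concluding Remarks}
We have derived the main theorem of \cite{ZCPMH} from one description of the error event. The description also explains the two quantities in the bounds. The exponent $N^{\log_M\lambda}$ is the smallest number of wrong leaves that can mislead the root, and the gap between the bounds reflects the number of ways to place those leaves. We have not revisited the converse for arbitrary fusion rules, which \cite{ZCPMH} takes from \cite{KM}, or the calculation of average message sizes. The main theorem uses neither.

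Correlated measurements are raised as an open direction in \cite{ZCPMH}. Remark \ref{rem:dep} gives the rate when the probability that a set of leaves is entirely wrong decays geometrically, and fast enough, in the size of the set. It would be interesting to know which weaker conditions preserve this rate.

\end{document}
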